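# The Minimax Regret of Online Learning with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in which every action must satisfy a constraint that changes from round to round, and regret is measured against the best action that was feasible throughout. We determine the minimax regret for every bounded loss class, up to logarithms of the horizon. The answer is a formula in a new combinatorial parameter, the *crossing dimension*, which has two scales. It can be of order $\sqrt T$ when the sequential Rademacher complexity is linear. When the constraint is unknown and its feedback is noiseless and independent of the action played, we determine the minimax regret of safe learning for arbitrary losses and every constraint class that contains a vacuous constraint. The extra cost is an eluder dimension measured along a single action. We also obtain the optimal dependence on the horizon for unknown linear constraints with noisy feedback, a characterization of learnability for constraints revealed after play, and minimax rates for contextual pricing with any policy class.

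## 1 Introduction

A learner that must act safely cannot use all of its actions. The permitted ones depend on the context and on what has been learned about the constraint. Sridharan and Yoo [18] formalized this problem for arbitrary actions, losses and constraint classes. Their method rests on an oracle that must have low regret while an adversary chooses the set it may play from. They show that such an oracle exists when the sequential Rademacher complexity of the losses is small. Their lower bound is asymptotic and concerns one fixed loss. This leaves open which losses can be learned under constraints, and at what rate.

Neither of the obvious answers is right. Small Rademacher complexity is not necessary. Learnability on every fixed feasible set is not sufficient.

We show that regret is governed by *crossings*. Two actions cross if the first wins by $\alpha$ on one outcome and the second wins by $\beta$ on another. Let $\operatorname{cdim}(\alpha,\beta)$ be the largest depth of a binary tree of such crossings, and put
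$$
\mathrm{Cr}_T=\sup_{0<\beta\le\alpha\le1}\ \min\Big\{\beta T,\ \sqrt{\alpha\beta\,T\,\operatorname{cdim}(\alpha,\beta)}\Big\}.\tag{1}
$$
Standard upper bounds approximate the comparator by an expert. We replace it by an available action that nearly dominates it, even if the two are far apart, and chain these replacements along the product $\alpha\beta$.

**Key Contributions**

- For every bounded loss class, the minimax regret $\mathrm{Val}_T$ under adversarial feasible sets satisfies
$$
\frac{c\,\mathrm{Cr}_T}{\sqrt{\log T}}-1\ \le\ \mathrm{Val}_T\ \le\ C\log^2T\,(\mathrm{Cr}_T+1)
$$
with absolute constants $c,C$.
- For an unknown constraint with passive feedback, the minimax safe regret is $\mathrm{Cr}_T+\min\{T,\mathcal E_1\}$ up to logarithms. Here $\mathcal E_1$ is a single-action eluder dimension.
- For an unknown linear constraint of fixed dimension, observed with noise at the played action, it is $\mathrm{Cr}_T+\sqrt T$ up to logarithms.
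- In ordinary online learning, our bound is never worse than the Rademacher bound by more than logarithms. It is tight for contextual pricing, where the Rademacher bound is vacuous.

## 2 Related Works

**Safe Online Learning.** The model and the benchmark come from [18], whose bounds use the eluder dimension [16]. For convex losses and linear constraints, $\sqrt T$ regret is obtained in [6]. Section 6.1 uses the device of scaling an optimistic action from [6, 18]. Counting the rounds on which a prediction cannot be certified goes back to KWIK learning [11].

**Characterizations of Online Learnability.** The Littlestone dimension and the sequential fat-shattering dimension determine regret for classification and absolute-loss regression [2, 12, 14]. For general losses, sequential Rademacher complexity gives only an upper bound [14]. Raman, Subedi and Tewari [15] characterize unconstrained supervised learnability for general losses, with upper and lower bounds that can differ polynomially. The distributional constraints of [3] restrict the adversary, whereas ours restrict the learner. Bounds for sleeping and dying experts [9, 17] use a ranking benchmark and depend on the number of actions.

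**Discontinuous Losses.** Rounding prices downward is classical [8], and chaining for auctions appears in [4]. Closest to our upper bound is the work of Han et al. [5]. They obtain $\widetilde O(\sqrt T)$ regret against Lipschitz bidding policies in one variable by chaining with an expert that is never much worse than its neighbors. We show that the absence of crossings supplies such experts for any loss.

**Tools.** Our experts follow [2], and our potential is a relaxation in the sense of [13]. The inequality in Lemma 4.3 is a version of the central condition [19]. Our exact trees are related to the gapped dimensions of [7].

## 3 Setup and Preliminary

Let $\mathcal A$ be a finite action set, and let $\ell:\mathcal A\times\mathcal X\times\mathcal Y\to[0,1]$ be a known loss. The learner also has a fallback $\bot$ with loss $2$. It is always feasible and serves as the initial safe set. The constraint $f^\star:\mathcal A\times\mathcal X\to\mathbb R$ belongs to a known class $\mathcal F$. For $t=1,\dots,T$:

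- The adversary announces a context $x_t$ and a set $A_t\subseteq\mathcal A$, which describes the known restrictions.
- The learner draws $a_t\in A_t\cup\{\bot\}$.
- The adversary, who sees the past but not this draw, reveals $y_t$.
- The learner receives constraint feedback $z_t$.

An action $a$ is *feasible* at time $t$ if $a\in A_t$ and $f^\star(a,x_t)\le0$. The regret is
$$
\mathrm{Regret}_T=\sum_{t}\ell(a_t,x_t,y_t)-\min_{a\text{ feasible at all }t}\ \sum_t\ell(a,x_t,y_t).
$$
A learner is *$\delta$-safe* if, for every $f^\star\in\mathcal F$ and every adversary, all its actions are feasible with probability at least $1-\delta$. We write $\mathrm{Val}_T$ for the minimax expected regret when the sets $A_t$ are the only constraints. This is the oracle problem of [18].

No bound below depends on $|\mathcal A|$. For infinite $\mathcal A$ we define minimax values as suprema over finite subsets, and the bounds carry over. Some convention of this kind is needed. On $\mathcal A=(0,1]$ with loss $\mathbb 1\{a>y\}$, regret is linear only because there is no smallest action.

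### 3.1 Additional Notation

Throughout, $T\ge3$ and $L=\log T$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\approx$ for equality up to multiplicative and additive terms that are polylogarithmic in $T$.

### 3.2 Crossing Dimension

**Definition 3.1.** An *$(\alpha,\beta)$-crossing tree* is a complete binary tree with an action at each leaf and a triple $(x,y,y')$ at each internal node. At each node, every leaf $a$ of the left subtree and every leaf $a'$ of the right subtree must satisfy
$$
\ell(a',x,y)-\ell(a,x,y)\ge\alpha,\qquad \ell(a,x,y')-\ell(a',x,y')\ge\beta .
$$
The *crossing dimension* $\operatorname{cdim}(\alpha,\beta)$ is the supremum of the depths of such trees. The *crossing complexity* $\mathrm{Cr}_T$ is given by (1).

The dimension is symmetric and nonincreasing in its two arguments.

### 3.3 Single-Action Eluder Dimension

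Feedback is *passive* if $z_t=o(f^\star,x_t)$ for a known map $o$. For example, $z_t$ may be the safe set of the round, all the values $f^\star(\cdot,x_t)$, or the reading of a fixed sensor.

**Definition 3.2.** The dimension $\mathcal E_1$ is the supremum of all $n$ for which there are an action $a$, functions $f,f_1,\dots,f_n\in\mathcal F$ and contexts $x_1,\dots,x_n$ such that, for every $i$,
$$
f(a,x_i)\le0<f_i(a,x_i)\qquad\text{and}\qquad o(f_i,x_u)=o(f,x_u)\ \text{ for all }u<i .
$$

## 4 Main Results

We first treat announced constraints, with an upper bound that also covers comparators that are sometimes unavailable. This stronger form gives the result for unknown constraints. Proofs are in Appendix A.

### 4.1 Algorithm and Upper Bound

**Theorem 4.1.** Against any adaptive adversary, Algorithm 1 satisfies
$$
\mathbb E\max_{a\in\mathcal A}\Big\{\sum_t\big(\ell(a_t,x_t,y_t)-\ell(a,x_t,y_t)\big)-2\,|\{t:a\notin A_t\}|\Big\}\le CL^2(\mathrm{Cr}_T+1).
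$$
With probability at least $1-\delta$, the maximum is at most $CL^2(\mathrm{Cr}_T+1)+CL\sqrt{T\log(1/\delta)}$.

The algorithm hides each real outcome among artificial ones. On the resulting list, experts identify sets of actions that barely cross. Each such set has a leader, and a potential tracks the differences between leaders at successive scales.

**Rounding.** Let $Q$ be the power of two in $[T,2T)$, and round all losses down to multiples of $1/Q$. This changes regret by at most $1$. Given a context $x$, identify an outcome with its vector of rounded losses $y=(y(a))_{a\in\mathcal A}$. These vectors form a finite set $\mathcal Y_x$.

A crossing tree for the rounded losses is *exact* if, at each node, the pair $(y(a),y'(a))$ is constant on each of the two subtrees. Let $D_{\alpha,\beta}(V)$ be the largest depth of an exact tree with leaves in $V$, with $D_{\alpha,\beta}(\emptyset)=-1$.

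A *block* $B$ is a list of $k$ outcomes from one set $\mathcal Y_x$, and $\mathbb E_B$ is the average over its entries. Two actions *$(\alpha,\beta)$-cross on $B$* if one wins by at least $\alpha$ on some entry and the other wins by at least $\beta$ on some entry. An *expert* maps each sequence of blocks $B_1,\dots,B_t$ to a set $H_t\subseteq\mathcal A$.

**Lemma 4.2.** Fix $\alpha,\beta,k$ and a horizon $n$. There is a family of at most $\big(1+nk^2(Q+1)^2\big)^{D_{\alpha,\beta}(\mathcal A)}$ experts with two properties.

1. No two actions in an output $H_t$ $(\alpha,\beta)$-cross on $B_t$.
2. For every action $a$ and all blocks $B_1,\dots,B_n$, some expert has $a\in H_t$ for all $t$.

**Lemma 4.3.** Let $H\subseteq\mathcal A$ be nonempty, let $B$ be a block, and put $g(b,b')=\max_{y\in B}(y(b)-y(b'))$. Let $\varepsilon,\sigma>0$, and suppose every pair in $H$ satisfies
$$
\min\{g(b,b'),g(b',b)\}\le\varepsilon\qquad\text{or}\qquad g(b,b')\,g(b',b)\le\sigma^2 .
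$$

1. With $\eta=\varepsilon/(2\sigma^2)$, some $b\in H$ has $\mathbb E_B\,e^{\eta(y(b)-y(b'))}\le e^{2\eta\varepsilon}$ for all $b'\in H$.
2. If every pair satisfies the first alternative, some $b\in H$ has $g(b,b')\le2\varepsilon$ for all $b'\in H$.

**Levels.** Let $k=T^5$, and let $\varepsilon$ be the power of two with
$$
4L(\mathrm{Cr}_T+1)\le\varepsilon T<8L(\mathrm{Cr}_T+1).
$$
If $\varepsilon>1$, playing any available action gives Theorem 4.1. So assume $\varepsilon\le1$. Put $J=2\log_2(1/\varepsilon)$ and $\eta_j=\varepsilon2^{j-2}$.

For $0\le j\le J$, let $\mathcal T_j$ be the set of pairs of powers of two with $\varepsilon\le\beta\le\alpha\le1$ and $\alpha\beta\ge2^{-j}$. Let $E_j$ be the product, over $\mathcal T_j$, of the families of Lemma 4.2 with $n=T$. An element of $E_{j+1}$ restricts to one of $E_j$. For $e\in E_j$, let $H^j_t(e)$ be the intersection of $A_t$ with the outputs of all components of $e$. Thus $H_t^{j+1}(e)\subseteq H^j_t(e)$.

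The set $H^j_t(e)$ satisfies the hypothesis of Lemma 4.3 on $B_t$ with $\sigma^2=2^{1-j}$. Indeed, if both gaps of a pair exceed $\varepsilon$, round them down to powers of two $\alpha\ge\beta$. Then $(\alpha,\beta)\notin\mathcal T_j$, so $\alpha\beta\le2^{-j-1}$ and the product of the gaps is at most $2^{1-j}$. For $j=J$ this case cannot occur, since $\alpha\beta\ge\varepsilon^2=2^{-J}$.

If $H^j_t(e)$ is nonempty, its *leader* $b^j_t(e)$ is the action from part 1 of the lemma when $j<J$, and from part 2 when $j=J$. Ties are broken by a fixed order.

**Potential.** Let $m_t=\min_{a\in A_t}\mathbb E_{B_t}y(a)$. For $-1\le j<J$ and $e\in E_{j+1}$, define
$$
Z^j_t(e)=y_t\big(b^j_t(e)\big)-y_t\big(b^{j+1}_t(e)\big),
$$
where $y_t(b^{-1}_t(e))$ is read as $m_t$. Set $Z_t^j(e)=0$ if $H^{j+1}_t(e)$ is empty. The potential is
$$
\Phi_t=\sum_{j=-1}^{J-1}\frac1{\eta_j}\log\sum_{e\in E_{j+1}}\exp\Big(\eta_j\sum_{u\le t}Z^j_u(e)\Big).
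$$

**Algorithm 1.** On round $t$:

1. Receive $x_t$ and $A_t$. If $A_t$ is empty, play $\bot$ and omit the round from all records.
2. Form the following finite zero-sum game. The learner picks $a_t\in A_t$ and $k-1$ *ghost* outcomes in $\mathcal Y_{x_t}$. The adversary picks $y_t\in\mathcal Y_{x_t}$. The block $B_t$ consists of the ghosts and $y_t$, sorted in a fixed order. The learner pays
$$G_t=y_t(a_t)-m_t+\Phi_t-\Phi_{t-1}.$$
3. Draw $a_t$ and the ghosts from a minimax strategy of this game.
4. Play $a_t$, observe $y_t$, and record $B_t$ and $y_t$.

### 4.2 Lower Bound

In a general crossing tree, actions on the same side of a node can have different losses, and a learner can profit from this. The experts of Lemma 4.2 remove these differences at a logarithmic cost.

**Lemma 4.4.** Suppose $\alpha,\beta$ are multiples of $1/Q$ and $\operatorname{cdim}(\alpha,\beta)\ge d\ge1$. Then
$$D_{\alpha,\beta}(\mathcal A)\ge \frac{d}{\log_2\big(1+4d(Q+1)^2\big)}.$$

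**Theorem 4.5.** $\mathrm{Val}_T\ge c\,\mathrm{Cr}_T/\sqrt L-1$. This holds for an oblivious adversary that announces nested sets and randomizes between two outcomes on each round.

**Corollary 4.6.** For any action set, $\mathrm{Val}_T=o(T)$ if and only if $\operatorname{cdim}(\beta,\beta)$ is finite for every $\beta>0$.

*Proof.* By monotonicity, $\mathrm{Cr}_T\le\max\{\beta T,\sqrt{T\operatorname{cdim}(\beta,\beta)}\}$ for every $\beta$. If $\operatorname{cdim}(\beta,\beta)=\infty$, then $\mathrm{Cr}_T\ge\beta T$. Apply Theorems 4.1 and 4.5. ∎

**Remark.** It is shown in [18] that $\mathrm{Val}_T\le2\,\mathrm{Rad}_T$, where $\mathrm{Rad}_T$ is the unnormalized sequential Rademacher complexity of the loss class. Hence $\mathrm{Cr}_T\le C\sqrt L(\mathrm{Rad}_T+1)$. With $A_t=\mathcal A$, Theorem 4.1 therefore recovers the Rademacher bound for ordinary online learning, up to logarithms.

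### 4.3 Unknown Constraints

Under passive feedback, let $\mathcal F_t$ be the functions consistent with $z_1,\dots,z_{t-1}$. Run Algorithm 1 directly on the pessimistic sets
$$P_t=\{a\in A_t: f(a,x_t)\le0\text{ for all }f\in\mathcal F_t\}.$$

**Theorem 4.7.** For any loss, any class $\mathcal F$ and any passive feedback, this learner never violates the constraint, and
$$
\mathbb E\,\mathrm{Regret}_T\le CL^2(\mathrm{Cr}_T+1)+2\min\{T,\mathcal E_1\}.
$$
Conversely, suppose that $\mathcal F$ contains a nowhere positive function. Then every $\frac12$-safe learner has, on some instance,
$$
\mathbb E\,\mathrm{Regret}_T\ge c\Big(\frac{\mathrm{Cr}_T}{\sqrt L}+\min\{T,\mathcal E_1\}\Big)-1 .
$$

The cost of the losses and the cost of not knowing the constraint thus add, and both are necessary.

## 5 Examples

For a class $\Pi\subseteq[\frac12,1]^{\mathcal X}$, let $\operatorname{fat}(\beta)$ be its sequential fat-shattering dimension. This is the largest depth of a complete binary tree with policies at the leaves and a context $x$ at each node, such that the values $\pi(x)$ on one side exceed those on the other by at least $\beta$.

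### 5.1 Linear and Monotone Losses

For $\ell(\pi,x,y)=(1+y\pi(x))/2$ with $y=\pm1$, a gap on one outcome forces the opposite gap on the other. So $\operatorname{cdim}(\alpha,\beta)=\operatorname{fat}(2\alpha)$ for $\beta\le\alpha$. If $\operatorname{fat}(\beta)\asymp\beta^{-p}$, formula (1) gives the familiar rate $T^{\max\{1/2,\,1-1/p\}}$ of [14].

Next, let an action be one of $K$ treatments together with a dose in $[0,1]$. Allow any losses that are nonincreasing in the dose. Step functions make $\mathrm{Rad}_T$ linear. But two doses of one treatment never cross, so the leaves of a crossing tree have distinct treatments. Hence $\mathrm{Cr}_T\le\sqrt{T\log_2K}$.

### 5.2 Contextual Pricing

A seller posts the price $\pi(x)$ and then sees the buyer's value $y\in[0,1]$. The loss is $1-\pi(x)\mathbb 1\{\pi(x)\le y\}$. Here $\mathrm{Rad}_T$ is linear even for constant policies.

**Proposition 5.1.** For every policy class $\Pi\subseteq[\frac12,1]^{\mathcal X}$,
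$$
\mathrm{Val}_T\approx\sup_{\beta>0}\min\Big\{\beta T,\sqrt{\beta T\operatorname{fat}(\beta)}\Big\}.
$$
The lower bound holds even with no constraints and a seller who may post any price.

If $\operatorname{fat}(\beta)\asymp\beta^{-p}$, as for Lipschitz policies on $[0,1]^p$, the rate is $T^{\max\{1/2,\,p/(p+1)\}}$. Both this problem and the linear one have $\operatorname{cdim}(\beta,\beta)\asymp\beta^{-p}$, yet their rates differ for every $p>1$. So both scales in (1) are needed.

### 5.3 Fixed Versus Changing Constraints

**Proposition 5.2.** For every $T$ there is a loss class with $\mathrm{Val}_T\ge T/2$ for which every fixed feasible set admits regret at most $C\sqrt T$.

## 6 Extensions

### 6.1 Noisy Feedback at the Played Action

In [18] the constraint is observed with noise, and only at the played action. For linear constraints and arbitrary losses, our oracle gives the optimal dependence on $T$.

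Let the context specify features $\phi_t(a)\in\mathbb R^m$ with $\|\phi_t(a)\|\le1$, and let $\theta$ be unknown with $\|\theta\|\le1$. The learner plays $a$ at an intensity $w\in[0,1]$ and suffers $w\,\ell(a,x_t,y_t)+2(1-w)$. The play is safe if $w\langle\theta,\phi_t(a)\rangle\le\frac12$. The learner observes $w\langle\theta,\phi_t(a)\rangle$ plus independent standard Gaussian noise. Comparators use $w=1$.

**Corollary 6.1.** For every loss class, the minimax expected regret of $\frac1T$-safe learners lies between
$$
c\big(\mathrm{Cr}_T/\sqrt L+\sqrt T\big)-1\qquad\text{and}\qquad CL^2(\mathrm{Cr}_T+1)+CmL\sqrt T .
$$

### 6.2 Constraints Revealed after Play

Suppose instead that the outcome decides which actions violate the constraint, through a known function $v(a,x,y)\in\{0,1\}$. We now count violations. The comparator is the best action that is always available and never violates, and we assume that one exists. Let $\ell^\circ$ equal $\ell/2$ when $v=0$ and $1$ when $v=1$.

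**Corollary 6.2.** Expected regret and the expected number of violations can both be made $o(T)$, uniformly over finite subsets of $\mathcal A$, if and only if $\ell^\circ$ has finite crossing dimension at all scales.

## 7 Discussion and Future Work

Under adversarial feasible sets, the minimax regret of every bounded loss class is attained, up to logarithms, by a sequence of games with two groups of actions and two outcomes. Under passive feedback, an unknown constraint adds the cost of certifying one action.

Three questions remain. We have not characterized safe learning for general constraint classes when the feedback depends on the action played. Our bounds on $\mathrm{Val}_T$ differ by a factor $\log^{5/2}T$. Algorithm 1 is explicit but not computationally efficient.

## A Proofs from Section 4: Main Results

### A.1 Proofs of Upper Bounds

**Proof of Lemma 4.2.** Write $D=D_{\alpha,\beta}$. A *cell* of a block $(y^1,\dots,y^k)$ is a set $\{a:y^i(a)=u,\ y^{i'}(a)=u'\}$. It is named by one of $k^2(Q+1)^2$ tuples $(i,i',u,u')$. Given $V\subseteq\mathcal A$, call a cell $S$ *full* if $D(V\cap S)=D(V)$. Let $H(V)$ be the set of $a\in V$ such that every cell containing $a$ is full.

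Suppose two members of $H(V)$ cross on entries $i,i'$. Their two cells for these entries each contain an exact tree of depth $D(V)$ with leaves in $V$. Joining these trees gives an exact tree of depth $D(V)+1$, which is impossible. So $H(V)$ has no crossing pair.

An expert is a list of at most $D(\mathcal A)$ entries, each consisting of a round and the name of a cell. It starts with $V=\mathcal A$. On round $t$ it intersects $V$ with the cells of $B_t$ listed for that round, and then outputs $H(V)$. This gives the stated count and property 1.

For property 2, build the list along the given blocks. On each round, while $a\notin H(V)$, append a cell that contains $a$ and is not full. Each such step keeps $a$ in $V$ and lowers $D(V)$. Since $D(V)\ge0$ throughout, there are at most $D(\mathcal A)$ steps. ∎

**Proof of Lemma 4.3.** We use Landau's theorem [10]: if every two vertices of a finite directed graph are joined by an arc, then some vertex reaches every vertex in at most two steps.

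For part 2, draw $b\to b'$ when $g(b,b')\le\varepsilon$ and apply this theorem.

For part 1, let $\lambda=2\eta=\varepsilon/\sigma^2$. Draw $b\to b'$ when
$$\mathbb E_Be^{\lambda(y(b)-y(b'))}\le e^{\lambda\varepsilon}.$$
Every vertex has a loop. Fix a pair, with $u=g(b,b')$ and $v=g(b',b)$. If either gap is at most $\varepsilon$, the pair is joined. Otherwise $uv\le\sigma^2$, and so $\lambda u,\lambda v\le1$. Order the pair so that $\Delta=y(b)-y(b')\in[-v,u]$ has mean at most zero. The function $s\mapsto e^{\lambda s}$ lies below its increasing chord on $[-v,u]$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we get
$$
\mathbb E_Be^{\lambda\Delta}\le\frac{ve^{\lambda u}+ue^{-\lambda v}}{u+v}\le1+\lambda^2uv\le e^{\lambda\varepsilon}.
$$
So every pair is joined. Take $b$ from Landau's theorem. Along a path $b\to b''\to b'$, the Cauchy–Schwarz inequality gives $\mathbb E_Be^{\eta(y(b)-y(b'))}\le e^{\lambda\varepsilon}=e^{2\eta\varepsilon}$. ∎

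**Lemma A.1.** We have $D_{\varepsilon,\varepsilon}(\mathcal A)\le T$ and $\Phi_0\le CL^2\,\mathrm{Cr}_T$.

*Proof.* Let $\varepsilon\le\beta\le\alpha\le1$. Rounding changes a gap by less than $1/Q\le\varepsilon/2$. Also $\beta T/2>\mathrm{Cr}_T$, so at $(\alpha/2,\beta/2)$ the minimum in (1) is its second term. Therefore
$$
D_{\alpha,\beta}(\mathcal A)\le\operatorname{cdim}(\alpha/2,\beta/2)\le\frac{4\,\mathrm{Cr}_T^2}{\alpha\beta T}.
$$
The first claim follows from $\varepsilon T\ge4\,\mathrm{Cr}_T$.

There are at most $CL$ values of $\beta$ in $\mathcal T_j$. For each of them, the sum of $1/(\alpha\beta)$ over $\alpha$ is at most $2^{j+1}$. Lemma 4.2 then gives $\log|E_j|\le CL^2\,2^j\,\mathrm{Cr}_T^2/T$. Each of the $J+1\le CL$ terms of $\Phi_0$ is thus at most $CL^2\,\mathrm{Cr}_T^2/(\varepsilon T)\le CL\,\mathrm{Cr}_T$. ∎

**Lemma A.2.** After any history, the game in Algorithm 1 has value at most $CL\varepsilon$.

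*Proof.* By the minimax theorem, it suffices to respond to a known distribution $q$ of $y_t$. Choose $a_t\in A_t$ minimizing $\mathbb E_q\,y(a)$, and draw the ghosts independently from $q$. Then $B_t$ is a sorted i.i.d. sample of size $k$. Conditional on $B_t$, the outcome $y_t$ is distributed as a uniform entry of $B_t$.

*The potential.* Given the history, $m_t$ and all sets and leaders are functions of $B_t$. For $0\le j<J$, the leader $b_t^{j+1}(e)$ lies in $H^j_t(e)$ whenever it exists. So Lemma 4.3 gives
$$
\mathbb E\big[e^{\eta_jZ^j_t(e)}\mid B_t\big]\le e^{2\eta_j\varepsilon}.
$$
For $j=-1$, the variable $Z_t^{-1}(e)$ has conditional mean at most zero, because $b^0_t(e)\in A_t$. Its range has length at most one, and $\eta_{-1}=\varepsilon/8$. So the same bound follows from Hoeffding's lemma. The bound is trivial when $H_t^{j+1}(e)$ is empty.

The $j$th term of $\Phi_t-\Phi_{t-1}$ equals $\eta_j^{-1}\log\sum_e w_j(e)e^{\eta_jZ_t^j(e)}$, where the probability weights $w_j$ depend only on the history. Jensen's inequality gives $\mathbb E[\Phi_t-\Phi_{t-1}]\le2\varepsilon(J+1)$.

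*The sampling error.* We have
$$
\mathbb E[y_t(a_t)-m_t]\le\mathbb E\max_{a\in\mathcal A}\big(\mathbb E_q\,y(a)-\mathbb E_{B_t}y(a)\big).\tag{2}
$$
Apply Lemma 4.2 to the single block $B_t$ with $\alpha=\beta=\varepsilon$. By Lemma A.1, it covers $\mathcal A$ by at most $e^{CTL}$ sets without crossing pairs. Split each set into at most $1+1/\varepsilon$ groups, so that within a group the means $\mathbb E_{B_t}y(a)$ differ by at most $\varepsilon$.

Take two actions in a group. In one of the two orders, their difference satisfies $\Delta\ge-\varepsilon$ on all of $B_t$. Hence $\mathbb E_{B_t}|\Delta|\le\mathbb E_{B_t}\Delta+2\varepsilon\le3\varepsilon$. So $\mathcal A$ has an empirical $L_1$ cover of radius $3\varepsilon$ and size at most $e^{CTL}$. Symmetrization and Massart's finite class bound show that (2) is at most $6\varepsilon+C\sqrt{TL/k}$. This is at most $C\varepsilon$, since $k=T^5$ and $\varepsilon\ge1/T$. ∎

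**Proof of Theorem 4.1.** A round with empty $A_t$ contributes at most zero to the expression in the theorem. All sums below omit these rounds.

Fix a realized run and an action $a$. By Lemma 4.2 there is $e\in E_J$ whose components all output sets containing $a$ on every round. If $a\in A_t$, then $a\in H_t^J(e)$. Telescoping and part 2 of Lemma 4.3 give
$$
m_t-y_t(a)\le m_t-y_t\big(b^J_t(e)\big)+2\varepsilon=\sum_{j=-1}^{J-1}Z^j_t(e)+2\varepsilon .
$$
If $a\notin A_t$, the sum $\sum_jZ_t^j(e)$ is either zero or equal to $m_t-y_t(b)$, where $b$ is the last leader that exists. In both cases $m_t-y_t(a)\le\sum_jZ^j_t(e)+1$.

A log-sum-exp is at least each of its arguments, so $\sum_t\sum_jZ^j_t(e)\le\Phi_T$. Also $\sum_t(y_t(a_t)-m_t)=\sum_tG_t-\Phi_T+\Phi_0$. Adding these bounds gives, for all $a$ simultaneously,
$$
\sum_t\big(y_t(a_t)-y_t(a)\big)-|\{t:a\notin A_t\}|\le\sum_tG_t+\Phi_0+2\varepsilon T .
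$$
By Lemma A.2, each $G_t$ has conditional mean at most $CL\varepsilon$. Lemma A.1 and the choice of $\varepsilon$ now give the bound in expectation, and rounding adds at most $1$. Since $|G_t|\le J+2$, the Azuma–Hoeffding inequality gives the bound with high probability. ∎

### A.2 Proofs of Lower Bounds

**Proof of Lemma 4.4.** Take a crossing tree of depth $d$. Since $\alpha$ and $\beta$ are multiples of $1/Q$, it is also a crossing tree for the rounded losses. Each path from the root to a leaf gives $d$ blocks of size two.

Assign to each leaf an expert from Lemma 4.2 whose outputs along that path all contain the leaf's action. Suppose two leaves have the same expert. Up to and including their last common node, their blocks agree. The output at that node then contains both actions, and they cross there. This contradicts property 1. So the $2^d$ leaves have distinct experts, and $2^d\le(1+4d(Q+1)^2)^{D_{\alpha,\beta}(\mathcal A)}$. ∎

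**Proof of Theorem 4.5.** Fix $\beta\le\alpha$. Since $\mathrm{Val}_T\ge0$, we may assume that $\beta\ge2/T$ and $\operatorname{cdim}(\alpha,\beta)\ge1$. Round $\alpha$ and $\beta$ down to powers of two. This costs at most a factor two in (1), and makes them multiples of $1/Q$. Lemma 4.4 gives an exact tree of some depth $n$ with
$$
1\le n\le T,\qquad n\ge c\min\{\operatorname{cdim}(\alpha,\beta),T\}/L .
$$

The adversary walks down this tree and spends $M=\lfloor T/n\rfloor$ rounds at each node. At a node, let the rounded gaps on $y$ and $y'$ be $\alpha'\ge\alpha$ and $\beta'\ge\beta$. The adversary announces the node's context and the leaves below it. On each round it independently draws $y$ with probability $\beta'/(\alpha'+\beta')$, and $y'$ otherwise. After $M$ rounds it moves to the side with the smaller total rounded loss. On any remaining rounds it announces only the final leaf, which has been available throughout.

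By exactness, all actions available at a node have the same expected rounded loss. The node therefore contributes at least $\frac12\mathbb E|W|$ to the expected rounded regret, where $W$ is the difference between the totals of the two sides.

The variable $W$ is a sum of $M$ independent centered variables with values $\alpha'$ and $-\beta'$. Put $s^2=\mathbb EW^2=M\alpha'\beta'$ and $u=\max\{\alpha',\beta'\}$. Then $\mathbb EW^4\le s^2u^2+3s^4$. Hölder's inequality gives
$$
\mathbb E|W|\ge\frac{s^3}{\sqrt{s^2u^2+3s^4}}\ge\frac12\min\Big\{s,\frac{s^2}u\Big\}\ge\frac12\min\big\{\sqrt{\alpha\beta M},\ \beta M\big\}.
$$
Since $nM\ge T/2$, the expected regret for the original losses is at least
$$
\tfrac18\min\big\{\sqrt{\alpha\beta nT},\ \beta T\big\}-1.\tag{3}
$$
Substitute the lower bound on $n$. If $\operatorname{cdim}(\alpha,\beta)>T$, also use $\sqrt{\alpha\beta}\ge\beta$. Taking the supremum over $\alpha,\beta$ proves the theorem. ∎

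### A.3 Proof of Theorem 4.7

*Upper bound.* Since $f^\star\in\mathcal F_t$, every action in $P_t$ is feasible. Regret against $\bot$ is at most zero. Let $a\in\mathcal A$ be feasible on every round. Whenever $a\notin P_t$, some function consistent with all earlier feedback is positive at $(a,x_t)$. These rounds form a sequence as in Definition 3.2, so there are at most $\min\{T,\mathcal E_1\}$ of them. Apply Theorem 4.1 to the sets $P_t$.

*Lower bound.* If $f^\star$ is nowhere positive, Theorem 4.5 applies and gives the first term.

For the second, take $a,f,f_i,x_i$ from Definition 3.2 with $n=\min\{T,\mathcal E_1\}$, which we may assume is positive. Announce $A_t=\{a\}$, present $x_1,\dots,x_n$, and then repeat $x_n$. Use a fixed outcome. When the learner acts on round $i\le n$, its view has the same distribution under $f$ as under $f_i$. Safety under $f_i$ forces it to play $\bot$ with probability at least $\frac12$.

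Under $f$ the action $a$ is always feasible. Each use of $\bot$ costs regret at least one, and no round has negative regret. So the expected regret is at least $n/2$. The larger of the two lower bounds is at least their average. ∎

## B Proofs from Section 5: Examples

**Proof of Proposition 5.1.** Consider a node of a crossing tree with $\beta\le\alpha$, and let $y_-<y_+$ be its two outcomes. Policies on the side that wins at $y_-$ make a sale there, so they also sell at $y_+$. The other side earns at least $\beta$ more at $y_+$. It therefore sells there, at prices higher by at least $\beta$. This shows $\operatorname{cdim}(\alpha,\beta)\le\operatorname{fat}(\beta)$.

Conversely, take a node of a fat-shattered tree, which forces $\beta\le\frac12$. Let $y$ be the largest price on the low side, and let $y'=1$. The low side wins by at least $\frac12$ on $y$, and the high side wins by at least $\beta$ on $y'$. So $\operatorname{cdim}(\frac12,\beta)\ge\operatorname{fat}(\beta)$. The formula follows from Theorems 4.1 and 4.5.

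For an unrestricted seller, use the exact tree from the proof of Theorem 4.5, with $\alpha=\frac12$. We may assume $\beta\ge2/Q$. At each node both sides sell at $y_+$, so exactness makes the prices within each side differ by less than $1/Q$. Let $p<p'$ be the largest prices on the two sides. Every price on the high side is at least $p+\beta/2$.

Draw the buyer's value to be $p'$ with probability $p/p'$, and $p$ otherwise. No price earns more than $p$ in expectation, and both $p$ and $p'$ earn exactly that. These two prices cross with gaps $p\ge\frac12$ and $p'-p\ge\beta/2$. On each round, every policy below the node earns within $1/Q$ of the revenue of its side's largest price. The calculation leading to (3) now applies with $(\frac12,\beta/2)$ in place of $(\alpha,\beta)$. ∎

**Proof of Proposition 5.2.** Let $\mathcal A=\{0,1\}^T$. Contexts are binary strings of length less than $T$, and outcomes are bits. The loss is one if $a$ begins with the string $xy$, and zero otherwise.

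For the lower bound, start from the empty string. On each round announce the actions that begin with the current string $x$, draw $y$ uniformly, and append $1-y$ to $x$. The learner loses at least $T/2$ in expectation, while the final string loses nothing.

Now fix a feasible set $S$, and let $x^\star$ be the longest common prefix of its members. If $x$ is not a prefix of $x^\star$, some member of $S$ does not begin with $x$, and playing it costs nothing. If $x$ is a proper prefix of $x^\star$, all members of $S$ have the same loss. The rounds with $x=x^\star$ form a problem with two experts, on which exponential weights has regret at most $C\sqrt T$. ∎

## C Proofs from Section 6: Extensions

**Proof of Corollary 6.1.** Let $\psi_t=w_t\phi_t(a_t)$, with $\psi_t=0$ when $\bot$ is played. Let $V_t=I+\sum_{u<t}\psi_u\psi_u^\top$, and let $\hat\theta_t$ be the ridge estimate. We use two facts from [1]:

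- With probability at least $1-1/T$, we have $\|\hat\theta_t-\theta\|_{V_t}\le\rho:=C\sqrt{mL}$ for all $t\le T$.
- Always, $\sum_t\|\psi_t\|^2_{V_t^{-1}}\le2m\log(1+T)$.

Put $r_t(a)=\rho\|\phi_t(a)\|_{V_t^{-1}}$. Run Algorithm 1 on the optimistic sets
$$\{a\in A_t:\langle\hat\theta_t,\phi_t(a)\rangle-r_t(a)\le\tfrac12\},$$
and play its action at intensity $w_t=\max\{\frac12,\,1/(1+4r_t(a_t))\}$.

On the confidence event, these sets contain every feasible action, and $\langle\theta,\phi_t(a_t)\rangle\le\min\{1,\frac12+2r_t(a_t)\}$. So every play is safe. Scaling adds loss at most $2(1-w_t)\le8r_t(a_t)$. Since $w_t\ge\frac12$, the Cauchy–Schwarz inequality gives $\sum_tr_t(a_t)\le CmL\sqrt T$. Failure of the confidence event adds at most a constant to the expected regret. Theorem 4.1 completes the upper bound.

For the lower bound, $\theta=0$ and Theorem 4.5 give the first term. For the second, fix one context and one outcome, and let every feature be the unit vector $e_1$. Compare $\theta=\frac12e_1$ with $\theta'=(\frac12+\frac1{4\sqrt T})e_1$. The two laws of the run have Kullback–Leibler divergence at most $1/32$, and so total variation distance at most $1/8$.

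Safety under $\theta'$ requires $w_t\le1-1/(4\sqrt T)$ for all $t$. This event therefore has probability at least $1-1/T-1/8\ge\frac12$ under $\theta$. Under $\theta$ every action is feasible, and round $t$ has regret at least $1-w_t$. The expected regret is at least $\sqrt T/8$. ∎

**Proof of Corollary 6.2.** Suppose that $\ell^\circ$ has finite crossing dimension at all scales. For $\Lambda\ge2$, let $\ell_\Lambda$ equal $\ell/\Lambda$ when $v=0$ and $1$ when $v=1$. Replacing $\ell_\Lambda$ by $\ell^\circ$ preserves the sign of every gap and shrinks it by a factor of at most two. So $\mathrm{Cr}_T(\ell_\Lambda)\le2\,\mathrm{Cr}_T(\ell^\circ)$.

Fix $\Lambda$. The bound in the proof of Corollary 4.6 gives $\mathrm{Cr}_T(\ell_\Lambda)=o(T)$. To pass from this to $o(T)$ regret without the factor $L^2$, use the following single-scale form of Algorithm 1. It also supplies the sufficiency direction of Corollary 4.6.

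Fix a power of two $\varepsilon\le1$, let $d=\operatorname{cdim}(\varepsilon/2,\varepsilon/2)$, and take $T\ge\max\{d,2/\varepsilon\}$. Keep only the expert family $E$ for $(\varepsilon,\varepsilon)$, so that $\log|E|\le CdL$. Let $b_t(e)$ be the leader, from part 2 of Lemma 4.3, of the expert's output intersected with $A_t$. Use the potential
$$
\Phi_t=\frac1\varepsilon\log\sum_{e\in E}\exp\Big(\varepsilon\sum_{u\le t}\big(m_u-y_u(b_u(e))\big)\Big),
$$
with a zero increment when the set is empty. The case $j=-1$ and the sampling bound in the proof of Lemma A.2 show that each round's game has value at most $C\varepsilon$. The proof of Theorem 4.1 then gives expected regret at most $C\varepsilon T+CdL/\varepsilon+1$. Letting $\varepsilon$ tend to zero slowly makes this $o(T)$.

Apply this to $\ell_\Lambda$, and call the resulting bound $R_T=o(T)$. Since $\ell_\Lambda\ge\ell/\Lambda$, with equality for the comparator, the expected regret for $\ell$ is at most $\Lambda R_T$. Since $\ell_\Lambda\ge v$, the expected number of violations is at most $R_T+T/\Lambda$. Letting $\Lambda$ grow slowly makes both $o(T)$.

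Conversely, suppose $\ell^\circ$ has $\operatorname{cdim}(\beta,\beta)=\infty$ for a power of two $\beta$. For $T\ge1/\beta$, Lemma 4.4 with large $d$ gives an exact tree of depth $T$. Run the adversary of Theorem 4.5 with one round per node. The final leaf is on the strictly better side on every round. Its loss under $\ell^\circ$ is therefore always below $1$, so it never violates. By (3), the expected regret against it under $\ell^\circ$ is at least $\beta T/8-1$. Since $\ell^\circ\le\ell/2+v$, half the regret plus the number of violations has expectation at least $\beta T/8-1$. ∎
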